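# Convergence Rates of Gibbs Samplers for Bayesian General Linear Mixed Models with Many Variance Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditionally conjugate linear mixed model with an arbitrary number of variance components, for data generated by the model. Suppose that the posterior locates each variance within ten percent, and that the information about the variances is at least of order $\log^2 n$ in every direction, where $n$ is the size of the model. Then the block Gibbs sampler, restricted to those ranges, mixes from every start in $O(\kappa\log n)$ iterations, where $\kappa$ is the ratio of complete to observed information. Its spectral gap has exact order $1/\kappa$, with absolute constants. Without the restriction, the gap can be smaller than $\exp(-n^c)$. Without the two hypotheses, a polynomial-time sampler of any kind, for any fixed gamma shape below 2, would break average-case $k$-SUM.

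*Key words and phrases.* Average-case hard problem; Convergence complexity; Fraction of missing information; Matrix inequality; Relative entropy; Spectral gap

## 1 Introduction

Consider the Bayesian general linear mixed model

$$Y\mid\beta,u,\lambda\sim \mathrm N_N\Big(X\beta+\sum_{i=1}^r Z_iu_i,\ \lambda_0^{-1}I\Big),$$

in which $X$ is $N\times p$ and $Z_i$ is $N\times q_i$. Conditionally on $\lambda$, the vectors $\beta\sim \mathrm N_p(\mu_\beta,\Sigma_\beta)$ and $u_i\sim \mathrm N_{q_i}(0,\lambda_i^{-1}I)$ are independent. The precisions $\lambda_0,\dots,\lambda_r$ have independent $\mathrm{Gamma}(a_i,b_i)$ priors, where $b_i$ is a rate. After translating $Y$, we may take $\mu_\beta=0$. Write $Z=(Z_1\cdots Z_r)$ and $q=q_1+\dots+q_r$.

The block Gibbs sampler alternates between $\theta=(\beta,u)$ and $\lambda$. Román and Hobert (2015) proved that it is geometrically ergodic when

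$$\operatorname{rank}X=p,\qquad a_0>\frac{\operatorname{rank}Z-N+2}{2},\qquad \min_{i\ge1}\Big(a_i+\frac{q_i}2\Big)>\frac{q-\operatorname{rank}Z}{2}+1. \tag{1}$$

Their theorem allows any number of factors, but it does not say how long the chain must be run. Here we ask what the rate is when $r$ is large, as it is when each interaction, kernel or genomic region has its own variance.

We treat the residual as factor 0, with $Z_0=I_N$ and $q_0=N$, and work with the variances $\sigma_i=1/\lambda_i$. Define

$$V(\sigma)=X\Sigma_\beta X^T+\sum_{i=0}^r\sigma_iZ_iZ_i^T,\qquad K_i(\sigma)=\sigma_iV(\sigma)^{-1/2}Z_iZ_i^TV(\sigma)^{-1/2}.$$

Two matrices of order $r+1$ describe the information about $\log\sigma$:

$$J(\sigma)=\Big(\tfrac12\operatorname{tr}(K_iK_j)\Big)_{i,j}+\operatorname{diag}(a_i),\qquad J_c=\operatorname{diag}\Big(a_i+\frac{q_i}2\Big).$$

The first is the Fisher information in $Y$ plus that in the prior. The second is what would be available if $\theta$ were also observed. Since $\sum_iK_i\preceq I$, the entries in row $i$ of $J$ are non-negative and sum to at most $a_i+q_i/2$. Hence $J\preceq J_c$, and

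$$\kappa(\sigma):=\text{the largest eigenvalue of }J(\sigma)^{-1}J_c$$

is at least one.

Put $n=\sum_{i=0}^r(a_i+q_i)$, fix $\epsilon\in(0,1/2]$, and let $\ell=\log(n/\epsilon)$. Let $\mathcal M$ be the marginal law of $Y$, and let $\pi$ be the posterior law of $\sigma$ given $Y=y$. For $s\in\mathbb R_+^{r+1}$, consider the box

$$B=B(s)=\prod_{i=0}^r\,[s_i,\ 1.1s_i].$$

The *restricted* sampler is the block Gibbs sampler with each gamma draw truncated so that $\sigma\in B$. Its $\sigma$-chain has kernel $P_B$ and invariant law $\pi_B=\pi(\cdot\mid B)$. The kernel of the unrestricted $\sigma$-chain is $P$. Our main result follows.

**Proposition 1.** *There is an absolute constant $C$ with the following property. For every design and all hyper-parameters, there is a set $\mathcal Y$ with $\mathcal M(\mathcal Y)\ge1-\epsilon$ such that, whenever $y\in\mathcal Y$ and $s$ satisfy*

1. *$\pi(B(s))\ge0.9$, and*
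2. *$J(s)\succeq C\ell^2I$,*

*the following statements hold with $\kappa=\kappa(s)$.*

*(a) For every $\sigma\in B$ and $t\ge1$,*

$$\|P_B^t(\sigma,\cdot)-\pi_B\|_{\rm TV}\le\frac n\epsilon\,e^{-t/(C\kappa)}.$$

*(b) The spectral gap of $P_B$ lies between $1/(C\kappa)$ and $C/\kappa$.*

*(c) If the unrestricted sampler starts from a law $\nu\le M\pi$, then*

$$\|\nu P^t-\pi\|_{\rm TV}\le\frac n\epsilon\,e^{-t/(C\kappa)}+M(t+2)\,\pi(B^c).$$

The box may depend on $y$. The constant does not depend on $r$, and condition 2 asks for only $\log^2(n/\epsilon)$ units of information in each direction. Thus $r$ may be as large as $N$ divided by a power of $\log N$, or larger when the prior is informative.

We give two ways to check the conditions. In each corollary $C$ is again an absolute constant. The first allows arbitrary hyper-parameters. It assumes that half of the contrasts of each factor are estimable, and uses the usual moment estimators.

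**Corollary 1.** *Suppose that, for $i=0,\dots,r$, there is a matrix $A_i$ with $d_i\ge q_i/2$ rows such that $A_iZ_i$ has orthonormal rows, $A_iX=0$, and $A_iZ_j=0$ for $j\notin\{0,i\}$. Let $v$ be the largest eigenvalue of $\sum_{i\ge1}A_i^TA_i$, and put*

$$\hat\sigma_0=\frac{|A_0y|^2}{d_0},\qquad \hat\sigma_i=\frac{|A_iy|^2-\hat\sigma_0\operatorname{tr}(A_iA_i^T)}{d_i}\quad(i\ge1).$$

*Let $\omega\ge1$, and assume that $\min_{i\ge 0}q_i\ge C\omega^2\ell^2$. Then, outside a set of $\mathcal M$-probability $2\epsilon$, the inequalities $v\hat\sigma_0\le\omega\hat\sigma_i$, $i\ge1$, imply (a)–(c) for $s=\hat\sigma/1.05$. Moreover, $\kappa\le C\omega^2$ and $\pi(B^c)\le(\epsilon/n)^{10}$.*

So, when the observable noise-to-signal ratio $\omega$ is bounded, $O(\ell)$ iterations suffice however $N$, $p$, $q$ and $r$ grow. The second corollary makes no assumption on the design.

**Corollary 2.** *Suppose that $\min_{i\ge0}a_i\ge C\ell^2$. Then, outside a set of $\mathcal M$-probability $2\epsilon$, (a)–(c) hold for $s_i=b_i/(1.05a_i)$, with $\kappa\le1+\max_iq_i/(2a_i)$ and $\pi(B^c)\le(\epsilon/n)^{10}$.*

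For designs with a large rank deficiency, (1) can require shapes of order $q$ and gives no rate. Corollary 2 gives a polynomial-time sampler for typical data with polylogarithmic shapes.

Two further results show why Proposition 1 takes the form that it does. The first says that the restriction to $B$ cannot be removed from (a) and (b).

**Proposition 2.** *For even $N$, there is a design with $r=N^2/2$ and $q_1=\dots=q_r=1$ having the following property. If $a_i=b_i=a\in[2,N^{1/40}]$ for all $i$, then the spectral gap of $P$ is at most $4\exp(-N^{1/20}/10)$, with $\mathcal M$-probability tending to one as $N\to\infty$.*

When $a=N^{1/40}$, Corollary 2 applies to this design. The restricted chain then solves the sampling problem in polynomial time, although the unrestricted chain has a stretched-exponentially small gap.

The second result says that, for small shapes, Corollary 2 should have no analogue for any algorithm.

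**Proposition 3.** *Fix $a\in(0,2)$ and $b>0$, and take $a_i=a$ and $b_i=b$ for all $i$. Suppose that a polynomial-time algorithm samples $\sigma$, for every design satisfying (1), with total variation error at most $1/2$ on average over $y\sim\mathcal M$. Then there is a constant $C$ such that, for every fixed $k\ge2$, the following problem can be solved in time $O(m^C)$ with probability at least $0.99$ for large $m$: given $m$ independent uniform integers in $[-A,A]$, where $A=\lfloor m^{k/4}\rfloor$, find $2k$ of them that sum to zero.*

The exponent $C$ does not depend on $k$, so the running time would be $A^{O(1/k)}$. The standard algorithm needs $A^{O(1/\log k)}$ (Wagner, 2002). Brakerski et al. (2021) showed that improving the order of that exponent would give a super-polynomial speed-up for worst-case lattice problems. Proposition 3 covers the common $\mathrm{Gamma}(0.001,0.001)$ prior. We do not know what happens for arbitrary designs when the shapes lie between 2 and $\log^2n$.

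We now turn to earlier work. Abrahamsen and Hobert (2017) removed the rank condition on $X$ from the theory of geometric ergodicity, and de la Cruz and Humeniy (2026) treat several heavy-tailed components. Quantitative results for models with one random factor were obtained by Qin and Hobert (2022), Jin and Hobert (2022) and Yang and Rosenthal (2023). For example, Jin and Hobert show that the rate tends to zero when the replication per level grows faster than $q^{2+\delta}$. Papaspiliopoulos et al. (2020) analyze crossed factors with known variances.

The closest result is that of Ascolani and Zanella (2024). For two-level models and data from the model, they obtain dimension-free mixing from warm starts. Their proof uses a Bernstein–von Mises theorem for a fixed number of hyper-parameters. The connection between missing information and convergence rates goes back to Liu (1994) and, through a normal approximation, to Sahu and Roberts (1999). Proposition 1 establishes that connection up to absolute constants, non-asymptotically and without a normal approximation.

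Our argument adapts the transport proof of logarithmic Sobolev inequalities due to Cordero-Erausquin (2002). Ascolani et al. (2024) used triangular transport to prove entropy contraction of Gibbs samplers for log-concave targets. We do not need log-concavity, even on $B$. It is enough to have the convexity inequality between an *arbitrary* point and a *typical* point. This can be checked because a posterior draw and the data have the same joint law as the true parameter and the data, a fact known as the Nishimori identity (see Zdeborová and Krzakala, 2016). Lattice-based hardness of sparse regression was studied by Gupte et al. (2024). In Proposition 3, the parameters are drawn from the conjugate prior itself.

Section 2 describes the sampler. Section 3 proves Proposition 1 and its corollaries, and Section 4 proves Propositions 2 and 3.

## 2 The Gibbs Sampler

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Outside Section 4, $C$ and $c$ are positive absolute constants that may change from line to line.

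Let $u_0=y-X\beta-Zu$. Given $\theta$, the precisions are independent, and

$$\lambda_i\mid\theta,y\sim\mathrm{Gamma}\Big(a_i+\frac{q_i}2,\ b_i+\frac{|u_i|^2}2\Big).$$

The law of $\theta$ given $\sigma$ is normal. Its density depends on $\sigma$ only through the factor $\exp(-\sum_i|u_i|^2/2\sigma_i)$ and the normalizing constant. Since $\theta$ is drawn exactly from this law, total variation bounds for the $\sigma$-chain also hold for the joint chain.

The posterior density of $\sigma$ is proportional to $e^{-U}$, where

$$U(\sigma)=\frac12\log\det V(\sigma)+\frac12y^TV(\sigma)^{-1}y+\sum_{i=0}^r\Big[(a_i+1)\log\sigma_i+\frac{b_i}{\sigma_i}\Big].$$

Both $P$ and $P_B$ are reversible. Their Dirichlet forms are $\mathcal E(f)=E\operatorname{Var}(f(\sigma)\mid\theta)$, computed under the corresponding posterior. The spectral gap is the infimum of $\mathcal E(f)/\operatorname{Var}(f)$.

We need one Gaussian estimate. Given $\sigma$ and $y$, the vector formed by the blocks $\zeta_i=u_i/\sqrt{\sigma_i}$ is normal with covariance $S\preceq I$, because its covariance before conditioning on $y$ is $I$. The means of the blocks are

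$$\mu_i(\sigma)=\sqrt{\sigma_i}\,Z_i^TV(\sigma)^{-1}y,\qquad\text{and}\qquad\sum_i|\mu_i(\sigma)|^2\le y^TV(\sigma)^{-1}y.$$

For $v\in\mathbb R^{r+1}$, let $T_v$ be $\frac12\sum_iv_i|\zeta_i|^2$ minus its conditional mean. If $\max_i|v_i|\le1/2$, then

$$\log E\big(e^{T_v}\mid\sigma,y\big)\le\sum_iv_i^2\big(q_i+|\mu_i(\sigma)|^2\big). \tag{2}$$

To see this, put $\Lambda=\oplus_iv_iI_{q_i}$, $M=S^{1/2}\Lambda S^{1/2}$ and $z=S^{1/2}\Lambda\mu$. The left side equals

$$-\tfrac12\{\log\det(I-M)+\operatorname{tr}M\}+\tfrac12z^T(I-M)^{-1}z,$$

which is at most $\frac12\|M\|_F^2+|z|^2$.

## 3 The Rate of Convergence

Let $H(\nu)$ denote the relative entropy of $\nu$ with respect to $\pi_B$. The main step is to show that one iteration contracts $H$, apart from a very small additive term.

**Proposition 4.** *Under the conditions of Proposition 1, every probability measure $\nu$ on $B$ with a bounded density satisfies*

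$$H(\nu P_B)\le C\kappa\,\big[H(\nu)-H(\nu P_B)\big]+(\epsilon/n)^5. \tag{3}$$

Appendix A shows that (3) implies (a) and the lower bound in (b).

The plan of the proof is as follows. We couple $\sigma\sim\nu P_B$ with $\tau\sim\pi_B$. This bounds the entropy by a directional derivative minus the expectation of

$$D(\sigma,\tau)=U(\tau)-U(\sigma)-\langle\nabla U(\sigma),\tau-\sigma\rangle.$$

By (2), the derivative is controlled by the loss of entropy and by

$$W(\sigma,\tau)=\sum_i(1-\tau_i/\sigma_i)^2\big(q_i+|\mu_i(\sigma)|^2\big).$$

It then remains to show that, for nearly all $\tau$, the inequality $W\le C\kappa D$ holds for every $\sigma\in B$.

For a point $\tau$, write $K_i=K_i(\tau)$, $g=V(\tau)^{-1/2}y$ and $\gamma_i=b_i/\tau_i$. For $\delta\in\mathbb R^{r+1}$, let $\Delta=\sum_i\delta_iK_i$, and define

$$Q(\delta)=\tfrac12\|\Delta\|_F^2+\sum_ia_i\delta_i^2=\delta^TJ(\tau)\delta,\qquad R(\delta)=\tfrac12|\Delta g|^2+\sum_i\gamma_i\delta_i^2.$$

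Put $L=C_0\ell^2$, where $C_0$ is a large absolute constant. Call $\tau$ *good* for $y$ if

$$|R(\delta)-Q(\delta)|\le0.1\,Q(\delta)+L|\delta|^2\quad\text{for all }\delta, \tag{4}$$

$$|g|^2\le2N+L,\qquad g^TK_ig\le2q_i+L,\qquad\gamma_i\le2a_i+L\quad\text{for all }i. \tag{5}$$

The next two lemmas are proved in Appendix B.

**Lemma 1.** *If $C_0$ is large enough and $(\tau,y)$ is drawn from the model, then $\tau$ is good for $y$ with probability at least $1-L^{-2}(\epsilon/n)^7$.*

**Lemma 2.** *If $\nu$ has a smooth positive density $h$ with respect to $\pi_B$, then there is a coupling of $\sigma\sim\nu$ and $\tau\sim\pi_B$ such that*

$$H(\nu)+E\,D(\sigma,\tau)\le E\langle\sigma-\tau,\nabla\log h(\sigma)\rangle.$$

We take $\mathcal Y$ to be the set of $y$ for which the points that are not good have posterior probability at most $L^{-2}(\epsilon/n)^6$. By Lemma 1 and Markov's inequality, $\mathcal M(\mathcal Y)\ge1-\epsilon$. We choose the constant in condition 2 so that $J(s)\succeq1210\,L\,I$.

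**Lemma 3.** *Under the conditions of Proposition 1, the following hold for $\sigma,\tau\in B$.*

1. *If $\tau$ is good, then $W(\sigma,\tau)\le C\kappa D(\sigma,\tau)$.*
2. *In all cases, $D(\sigma,\tau)\ge-Cn$ and $\sum_i(q_i+|\mu_i(\sigma)|^2)\le CnL$.*

*Proof.* For $v\in\mathbb R^{r+1}$, with division taken coordinatewise,

$$(v/\tau)^TJ(\tau)(v/\tau)=\frac12\operatorname{tr}\Big[\Big(V(\tau)^{-1}\sum_iv_iZ_iZ_i^T\Big)^2\Big]+\sum_i\frac{a_iv_i^2}{\tau_i^2}.$$

Since $V(s)\preceq V(\tau)\preceq1.1V(s)$, this lies between $1/1.21$ and 1 times its value at $\tau=s$. Therefore, for all $\delta$,

$$1000L|\delta|^2\le Q(\delta),\qquad\delta^TJ_c\delta\le1.21\,\kappa\,Q(\delta). \tag{6}$$

For good $\tau$, (4) now gives

$$0.89\,Q(\delta)\le R(\delta)\le1.11\,Q(\delta). \tag{7}$$

Set $\delta_i=\sigma_i/\tau_i-1$, so that $V(\sigma)=V(\tau)^{1/2}(I+\Delta)V(\tau)^{1/2}$. The $\delta_i$ lie in $[-1/11,1/10]$. So do the eigenvalues of $\Delta$, because $K_i\succeq0$ and $\sum_iK_i\preceq I$. On this interval,

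$$\alpha(x):=\log(1+x)-\frac{x}{1+x}=\int_0^x\frac{t\,dt}{(1+t)^2}\le0.61x^2.$$

Let $z=\Delta(I+\Delta)^{-1}g$. Differentiating $U$ gives the identity

$$D(\sigma,\tau)=\frac12|z|^2-\frac12\operatorname{tr}\alpha(\Delta)+\sum_i\Big[\frac{\gamma_i\delta_i^2}{(1+\delta_i)^2}-(a_i+1)\alpha(\delta_i)\Big].$$

Every matrix here is a function of the single matrix $\Delta$, so scalar inequalities apply. They give

$$D(\sigma,\tau)\ge0.8\,R(\delta)-0.61\big(Q(\delta)+|\delta|^2\big). \tag{8}$$

If $\tau$ is good, then (6)–(8) yield $D\ge Q(\delta)/10$.

Next, $(I+\Delta)^{-1}g=g-z$, so

$$|\mu_i(\sigma)|^2=(1+\delta_i)(g-z)^TK_i(g-z)\le2.2\,(g^TK_ig+z^TK_iz).$$

Also, $\sum_iz^TK_iz\le|z|^2\le CR(\delta)$. For good $\tau$, it follows from (5)–(7) that

$$W(\sigma,\tau)\le C\sum_i(q_i+L)\delta_i^2+CR(\delta)\le C\kappa\,Q(\delta).$$

This proves the first statement.

For arbitrary $\tau\in B$, (8) and $J(\tau)\preceq J_c$ give $D\ge-Cn$. Finally, $B$ contains a good point, so $y^TV(\sigma)^{-1}y\le1.1(2N+L)$ throughout $B$. This bounds $\sum_i|\mu_i(\sigma)|^2$. ∎

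*Proof of Proposition 4.* Draw a state from $\nu$, then $\theta$, and then the new state $\sigma$. The law of $(\theta,\sigma)$ has a bounded density $F(\theta)$ with respect to the restricted joint posterior. Thus $\nu P_B$ has the smooth positive density

$$h(\sigma)=\int F(\theta)\,\pi(\theta\mid\sigma)\,d\theta.$$

Let $\nu_\sigma$ be the law with density $F(\theta)\pi(\theta\mid\sigma)/h(\sigma)$, and let $H_\sigma$ be its relative entropy with respect to $\pi(\cdot\mid\sigma)$. The chain rule and the data processing inequality give

$$H(\nu P_B)+E\,H_\sigma\le H(\nu). \tag{9}$$

Use the coupling of Lemma 2 for $\nu P_B$, and put $\xi_i=1-\tau_i/\sigma_i\in[-0.1,0.1]$. The derivative of $\log\pi(\theta\mid\sigma)$ in the direction $\sigma-\tau$ is $T_\xi$. By the variational formula for relative entropy and (2), for $0<t\le1$,

$$\langle\sigma-\tau,\nabla\log h(\sigma)\rangle=\int T_\xi\,d\nu_\sigma\le\frac{H_\sigma+\log E(e^{tT_\xi}\mid\sigma,y)}{t}\le\frac{H_\sigma}t+t\,W(\sigma,\tau).$$

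Together with Lemma 2 and (9), this gives

$$H(\nu P_B)\le t^{-1}\big[H(\nu)-H(\nu P_B)\big]+E\,(tW-D).$$

Take $t=c/\kappa$. By Lemma 3, $tW-D\le0$ when $\tau$ is good, and $tW-D\le CnL$ always. Since $\tau\sim\pi_B$, the last expectation is at most $CnL^{-1}(\epsilon/n)^6$. This is at most $(\epsilon/n)^5$ when $C_0$ is large. ∎

*Proof of Proposition 1.* In view of Appendix A, only (c) and the upper bound in (b) remain.

For (c), couple the two samplers so that they agree until the unrestricted one is first outside $B$. This occurs by time $t$ with probability at most $M(t+1)\pi(B^c)$. Now use (a) and $\|\pi_B-\pi\|_{\rm TV}=\pi(B^c)$.

For the upper bound, choose $x$ with $x^TJ(s)x=1/4$ and $x^TJ_cx=\kappa/4$. Define $w_i=s_ix_i$ and the linear function $f(\sigma)=x^TJ_c(\sigma/s)$, so that $f(w)=\kappa/4$.

Write $n_i=a_i+q_i/2$, which exceeds 2 by condition 2. The negative log density of the truncated law of $\lambda_i$ given $\theta$ has second derivative at least $(n_i-1)s_i^2$. The Brascamp–Lieb variance inequality therefore gives $\operatorname{Var}(\sigma_i\mid\theta)\le Cs_i^2/n_i$. By conditional independence, $\mathcal E(f)\le C\kappa$.

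Let $\tau\in B$ be good, and put $\delta=w/\tau$. Then $Q(\delta)\le1/4$, and $|\delta|\le0.1$ by (6). The logarithmic terms of $U$ are concave, so (7) gives

$$U(\tau+w)+U(\tau-w)-2U(\tau)\le g^T\Delta^2(I-\Delta^2)^{-1}g+\sum_i\frac{2\gamma_i\delta_i^2}{1-\delta_i^2}\le3R(\delta)\le1.$$

By the arithmetic–geometric mean inequality, the posterior density satisfies

$$\pi(\tau+w)+\pi(\tau-w)\ge\pi(\tau).$$

Suppose that $\operatorname{Var}_{\pi_B}f\le f(w)^2/100$. Let $G$ be the set of good $\tau\in B$ with $|f(\tau)-\pi_Bf|\le f(w)/3$. Chebyshev's inequality gives $\pi(G)\ge0.8$. The sets $G$, $G+w$ and $G-w$ are disjoint, and their total posterior mass is at least 1.6, which is impossible. Hence $\operatorname{Var}_{\pi_B}f\ge c\kappa^2$, and the gap is at most $C/\kappa$. ∎

*Proof of Corollary 1.* Given $\sigma$, we have $A_0y\sim \mathrm N(0,\sigma_0I)$. The stacked vector $(A_iy)_{i\ge1}$ has covariance $\oplus_i\sigma_iI_{d_i}+\sigma_0AA^T$, where $A$ stacks $A_1,\dots,A_r$ and $\|AA^T\|=v$. In particular, $\hat\sigma$ is unbiased.

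Bernstein's inequality for weighted chi-squares shows that, except with probability $Cn\exp(-c\min_iq_i/\omega^2)\le\epsilon(\epsilon/n)^{10}$,

$$|\hat\sigma_0-\sigma_0|\le\frac{\sigma_0}{400\omega},\qquad|\hat\sigma_i-\sigma_i|\le\frac{\sigma_i+v\sigma_0}{200\omega}\quad(i\ge1).$$

Together with $v\hat\sigma_0\le\omega\hat\sigma_i$, these imply $\sigma\in B(\hat\sigma/1.05)$. Markov's inequality gives the asserted bound on $\pi(B^c)$.

Now fix any $s$ with $vs_0\le\omega s_i$ for $i\ge1$, and generate data with $\sigma=s$. The vector $(A_iy/\sqrt{s_i})_{i\ge1}$ has covariance at most $(1+\omega)I$. Hence, for any $z\in\mathbb R^{r+1}$,

$$\operatorname{Var}\Big(\sum_i\frac{z_i\hat\sigma_i}{s_i}\Big)\le C\omega^2\sum_{i\ge1}\frac{z_i^2}{d_i}+\frac{C}{d_0}\Big(|z_0|+\omega\sum_{i\ge1}|z_i|\Big)^2\le C\omega^2\sum_{i\ge0}\frac{z_i^2}{q_i}.$$

The last step uses Cauchy–Schwarz and $\sum_{i\ge1}d_i\le N\le2d_0$, which holds because $AZ$ has full row rank. By the Cramér–Rao inequality, $(z^Tx)^2$ is at most this variance times $x^TJ(s)x$. Taking $z_i=q_ix_i$ gives $J(s)\succeq c\,\omega^{-2}\operatorname{diag}(q_i)$. This proves condition 2. Since also $J(s)\succeq\operatorname{diag}(a_i)$, we get $\kappa\le C\omega^2$. ∎

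*Proof of Corollary 2.* The prior probability of $B^c$ is at most $2n\exp(-c\min_ia_i)\le\epsilon(\epsilon/n)^{10}$. Apply Markov's inequality, and use $J(s)\succeq\operatorname{diag}(a_i)$. ∎

## 4 Two Obstructions

Symbols introduced in this section are local to each proof.

### 4.1 A Trap Outside the Box

The trap consists of states in which a few factors fit the data almost exactly and the residual variance has collapsed.

*Proof of Proposition 2.* Take $X=0$, and split $y$ into pairs $y_l\in\mathbb R^2$, $l\le N/2$. For each $l$ and each $j\le N$, include a factor whose single column equals $e^{-2N}z_j$ on pair $l$ and is zero elsewhere. Here $z_j=(\cos(\pi j/N),\sin(\pi j/N))^T$.

Put $h=N^{1/20}$ and $s=h^{-10}$. Under the prior, $E\lambda_0=1$ and $E\sigma_i\le2$. Hence $E|Y|^2=O(N)$, $\Pr(|Y_l|^2<sh^3)\le sh^3$ and $\Pr(\sigma_0\le s)\le s$. By Markov's inequality, with probability tending to one,

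$$|y|^2\le Nh,\qquad\#\{l:|y_l|^2<sh^3\}\le Nsh^{7/2},\qquad\pi(\sigma_0\le s)\le\tfrac12.$$

Fix such a $y$.

For each pair with $|y_l|^2\ge sh^3$, choose a factor whose direction $z$ is closest to the line through $y_l$, and call it *active*. Let $w_l$ be $e^{-4N}$ times its variance. Define

$$\mathcal S=\{\sigma:\ N^{-1}\le\sigma_0\le s,\ \ w_l\ge|y_l|^2/h\text{ for all active }l\},\qquad\Phi(\sigma)=e^{-N}\sum_{i\ge1\text{ inactive}}\sigma_i.$$

Make one step from $\sigma\in\mathcal S$ with $\Phi(\sigma)\le1$, and denote the new state by $\sigma'$. All estimates below are for large $N$.

An inactive $u_i$ has variance at most $\sigma_i$. Its mean is at most $e^{-N}N|y|\le1$ in absolute value. Since $a\ge2$, we get $E\sigma_i'\le\sigma_i/3+2$, and so

$$E\,\Phi(\sigma')\le\Phi(\sigma)/3+N^2e^{-N}.$$

Except with probability $e^{-N/3}$, the inactive factors contribute a vector of norm at most $e^{-N}$ to $Zu$. Condition on them, and let $\tilde y$ be $y$ minus their contribution.

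The scaled active coefficients $c_l=e^{-2N}u_i$ are then independent and normal, with variances at most $s$ and means $z^T\tilde y_l\,w_l/(w_l+\sigma_0)$. Each mean differs from $z^T\tilde y_l$ by at most $2\sqrt{s/h}$. The components of the active pairs perpendicular to their directions have total squared length $O(h/N)$. The other pairs have total squared length at most $Ns^2h^{13/2}$. Thus the mean of $u_0$ has squared length $o(Ns)$.

The squared length of the fluctuation of $u_0$ is stochastically at most $s\chi^2_{N/2}$. Except with probability $e^{-h}$, we therefore have $|u_0|^2\le0.7Ns$ and $c_l^2\ge|y_l|^2/2$ for every active $l$.

Now $\sigma_0'=(a+|u_0|^2/2)/\Gamma_0$ and $w_l'\ge c_l^2/(2\Gamma_l)$, where $\Gamma_0\sim\mathrm{Gamma}(a+N/2,1)$ and $\Gamma_l\sim\mathrm{Gamma}(a+1/2,1)$. So $\sigma'\in\mathcal S$ provided that $0.45N\le\Gamma_0\le N$ and every $\Gamma_l\le h/4$. We have $\Pr(\Gamma_l>h/4)\le2^{a+1/2}e^{-h/8}$ and $a\le\sqrt h$. It follows that $\Pr(\sigma'\notin\mathcal S)\le\eta:=e^{-h/10}$.

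Let $f=1_{\mathcal S}(1-\Phi)_+$. On the support of $f$,

$$Pf\ge1-2\eta-\Phi/3\ge(1-2\eta)f.$$

Hence $\mathcal E(f)\le2\eta\,\pi(f^2)$. The support has posterior mass at most $1/2$, so $\operatorname{Var}_\pi f\ge\pi(f^2)/2$. The gap is at most $4\eta$. ∎

### 4.2 Hardness for Small Shapes

The idea is that a large sum of inverse gamma variables is usually due to one term, and that locating $k$ such terms solves a $k$-SUM problem. We assume that the sampler reads its real inputs to whatever precision it needs. The reduction uses only elementary functions and standard random variates, so it can supply that precision.

*Proof of Proposition 3.* Constants in $O(\cdot)$ may depend on $a$, $b$ and $k$.

*Step 1: a planted problem.* Suppose that we are given $k$ lists $(x_{tj})_{j\le m}$, $t\le k$, of uniform residues modulo $Q\le m^{k/2}$. It is enough to find, with probability at least $1/3$, one element from each list with sum zero modulo $Q$.

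Indeed, take $Q=2A+1$, and divide the original integers into a constant number of batches of $k$ lists. Run the modular algorithm on one batch and on the negative of another. Each successful run produces one of at most $k+1$ multiples of $Q$. The two runs are independent and identically distributed, so they produce the same multiple with probability at least $1/(9k+9)$. In that case we have $2k$ integers with sum zero. Repetition gives probability 0.99.

Adding a uniform residue to all entries of the first list replaces the target zero by an independent uniform target $z$. Distinct selections have pairwise independent sums, and $Q/m^k\to0$. So $(x,z)$ is within $o(1)$ in total variation of the planted law, in which $z\equiv\sum_tx_{t,j_t}$ for uniform indices $j_t$.

Define

$$G=m^{1/k},\qquad T=Gm^{1/a},\qquad H=TG^{-1/4},\qquad\eta=G^{-a/(4k)},\qquad\rho=\lfloor\eta^{-1/2}\rfloor.$$

Then $H\log^2m=o(\eta T)$ and $\eta T\to\infty$. Write each $x_{tj}$ in base $\rho$, using $d=O(1)$ digits. Let $S\in\mathbb Z^d$ be the sum of the planted digit vectors. Given $z$, there are at most $k^{d+1}$ possibilities for $S$, according to the carries, and we try them all. So we may assume that $S$ is known. We must find a selection whose digit vectors sum to $S$.

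*Step 2: the design.* There are $d+k$ types of observation. For $l\le d$, let $c_{tjl}$ be digit $l$ of $x_{tj}$ divided by $\rho$. For $l=d+t'$, let $c_{tjl}=1_{\{t=t'\}}$.

A *copy* has $km$ factors, indexed by $(t,j)$, and $R=\lceil(m/(\eta\log m))^2\rceil$ observations of each type. On these observations put $Z_{tj}=\operatorname{diag}_l(\sqrt{c_{tjl}})\otimes I_R$. Use $M=\lceil G^{ak+a/3}\rceil$ copies with disjoint observations, and take $X=\sqrt{mT}\,I$ and $\Sigma_\beta=I$. Given $\sigma$, the observations are independent centered normals. Those of type $l$ in a given copy have variance

$$mT+\sigma_0+Y_l,\qquad Y_l=\sum_{t,j}c_{tjl}\,\sigma_{tj}.$$

Finally, append $q$ rows on which $X$ vanishes and $Z$ equals $2^{-m}I_q$. Then (1) holds for large $m$. Also $M,R\le m^3$ for large $m$, so the size of the model is polynomial in $m$, with an exponent that does not depend on $k$.

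*Step 3: a posterior draw finds a selection.* Within a copy, call $(\sigma_{tj})_{j\le m}$ a *block*. Let $\mu=E(\sigma_{tj}1_{\{\sigma_{tj}\le H\}})$. The prior density of $\sigma_{tj}$ is asymptotic to a constant times $x^{-a-1}$. Because $a<2$,

$$m\,E\big(\sigma_{tj}^21_{\{\sigma_{tj}\le H\}}\big)=O(mH^{2-a})=O(H^2).$$

By Bernstein's inequality, a block satisfies

$$\Big|\sum_jc_{tjl}\big(\sigma_{tj}1_{\{\sigma_{tj}\le H\}}-\mu\big)\Big|\le H\log^2m\quad\text{for all }l, \tag{10}$$

except with probability $O(e^{-c\log^2m})$.

Call a block *regular* if it satisfies (10) and has at most one entry above $H$. Call it *heavy* if its sum is at least $m\mu+T/2$. A block is irregular with probability $O(G^{-3a/2})$. A heavy regular block has an entry above $T/4$, so a block is heavy with probability $O(G^{-a})$. The expected number of copies in which all blocks are heavy and some block is irregular is therefore

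$$O(MG^{-ak-a/2})=o(1). \tag{11}$$

Call a copy *marked* if each of its blocks has one entry in $[T,(1+\eta)T]$ and all other entries at most $H$. This has probability at least a constant times $(\eta G^{-a})^k=G^{-ak-a/4}$. So a marked copy exists with probability $1-o(1)$. In the first marked copy, the positions of the large entries are uniform and independent of $x$. We identify them with the planted indices.

Let $\sigma'$ be an exact posterior draw. The pairs $(\sigma,y)$ and $(\sigma',y)$ have the same law. With probability $1-o(1)$, both pairs have the following properties:

- every block satisfies (10), and no copy of the kind counted in (11) occurs;
- the residual variance is at most $\eta T$;
- for every copy and type, the mean square of the observations is within a factor $1\pm R^{-1/2}\log m$ of their variance.

In the first marked copy of $\sigma$, the variances of the observations are $O(mT)$. Hence $|Y_l-Y_l'|=O(\eta T\log^2m)$ for every $l$.

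The last $k$ types show that all blocks of $\sigma'$ in this copy are heavy. They are therefore regular, and each has a single large entry, equal to $T+O(\eta T\log^2m)$. Let $S'$ be the sum of the digit vectors at the positions of these entries. The first $d$ types and (10) give

$$|S_l-S_l'|=O(\rho\,\eta\log^2m)=o(1).$$

Since these are integers, $S'=S$. By coupling, the largest entries in the output of the assumed sampler give a correct selection with probability at least $1/2-o(1)$.

*Step 4: simulating the data.* It remains to generate $y$ from $x$ and $S$ without knowing the planted indices. Draw $\sigma$ from the prior, find the first marked copy, and generate the other copies exactly. For the marked copy, draw fresh values $\tilde\sigma_{tj}$ from the prior conditioned to be at most $H$, and use the variances

$$mT+\sigma_0+\sum_{t,j}c_{tjl}\,\tilde\sigma_{tj}+\begin{cases}TS_l/\rho,&l\le d,\\ T,&l>d.\end{cases}$$

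Couple $\tilde\sigma$ with the true entries away from the planted positions. The simulated and true variances then differ by $O(\eta T)$, and both are at least $mT$. By Pinsker's inequality, the total variation error is $O(\sqrt R\,\eta/m)=O(1/\log m)$.

Generate the appended rows as independent $\mathrm N(0,\sigma_0)$ variables. This adds an error of $o(1)$, since $2^{-m}|u|/\sqrt{\sigma_0}\to0$ in probability. The joint law of $x$, $S$, $y$ and the index of the marked copy is thus within $o(1)$ of the law in Step 3. ∎

## Appendices

## A From Entropy Contraction to a Geometric Rate

Start the restricted chain at $\sigma^0\in B$, and let $H_t=H(P_B^t(\sigma^0,\cdot))$. The truncated gamma densities are bounded by polynomials in $\theta$, so the law at each time $t\ge1$ has a bounded density.

By data processing and convexity, $H_1$ is at most the supremum, over $\sigma\in B$, of the relative entropy of $\pi(\theta\mid\sigma^0)$ with respect to $\pi(\theta\mid\sigma)$. That entropy is the left side of (2) at $\sigma^0$, with $v_i=1-\sigma_i^0/\sigma_i$. So Lemma 3 gives $H_1\le CnL$.

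Iterating (3) yields

$$H_t\le(\epsilon/n)^5+\Big(\frac{C\kappa}{1+C\kappa}\Big)^{t-1}CnL.$$

Hence $H_{t_0}\le2(\epsilon/n)^5$ for some $t_0\le C\kappa\ell$ that does not depend on $\sigma^0$. By Pinsker's inequality, the laws at time $t_0$ from any two starting points are within $\epsilon/n$ of each other. This distance is submultiplicative, so

$$\|P_B^t(\sigma^0,\cdot)-\pi_B\|_{\rm TV}\le(\epsilon/n)^{\lfloor t/t_0\rfloor}\le\frac n\epsilon\,e^{-t/(C\kappa)}.$$

This is (a). Since $P_B$ is self-adjoint, its norm on the centered functions in $L^2(\pi_B)$ is at most $e^{-1/(C\kappa)}$. This gives the lower bound in (b).

## B Preliminary Results

### B.1 A Matrix Result

We use the following consequence of Tropp (2012, Theorem 1.5). If $G$ is a $d_1\times d_2$ matrix with centered, jointly Gaussian entries and $k\ge\max\{1,\log(d_1+d_2)\}$, then

$$\|G\|_{(k)}:=(E\|G\|^k)^{1/k}\le C\sqrt k\,\max\{\|EG^TG\|,\|EGG^T\|\}^{1/2}. \tag{12}$$

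Applying such an inequality twice to a decoupled quadratic form is a device of Haagerup and Pisier (1993).

**Lemma 4.** *Let $K_0,\dots,K_r$ be non-negative definite $N\times N$ matrices with $\sum_iK_i\preceq I$, and let $g\sim \mathrm N_N(0,I)$. Suppose that $k\ge\log\{(N+1)(r+1)\}$ and $L\ge Ck^2$. Then, with probability at least $1-e^{-k}$, every $\Delta=\sum_i\delta_iK_i$ satisfies*

$$\big|\,|\Delta g|^2-\|\Delta\|_F^2\,\big|\le0.1\big(\|\Delta\|_F^2+L|\delta|^2\big).$$

*Proof.* Let $M=(\operatorname{tr}K_iK_j)_{i,j}+LI$. For $x\in\mathbb R^{r+1}$, let $H_x$ be the matrix $\Delta$ corresponding to $\delta=M^{-1/2}x$, and write $H_l=H_{e_l}$. Then $\|H_x\|_F\le|x|$. Since $M\succeq LI$ and $K_i^2\preceq K_i$, we have $\sum_l|H_lw|^2\le L^{-1}\sum_i|K_iw|^2\le|w|^2/L$ for every $w$. That is,

$$\sum_lH_l^2\preceq L^{-1}I. \tag{13}$$

Define the Gaussian matrix $A$ by $Ax=H_xg$. We must show that $\|A^TA-EA^TA\|\le0.1$. We have $EA^TA\preceq I$, and $EAA^T\preceq L^{-1}I$ by (13). So (12) gives $\|A\|_{(k)}\le C\sqrt k$.

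Define a second Gaussian matrix, with $N(r+1)$ rows, by $Fx=(H_xH_lg)_l$. By (13), $E|Fx|^2\le|x|^2/L$. For $w=(w_l)$, two applications of (13) give

$$E|F^Tw|^2=\sum_j\Big|\sum_lH_lH_jw_l\Big|^2\le\frac1L\sum_{j,l}|H_jw_l|^2\le\frac{|w|^2}{L^2}.$$

Thus $\|F\|_{(k)}\le C\sqrt{k/L}$.

Let $A'$ be an independent copy of $A$. Given $g$, the matrix $G=A^TA'$ is centered Gaussian, with

$$E(GG^T\mid g)\preceq L^{-1}\|A\|^2I,\qquad E(G^TG\mid g)=F^TF.$$

Applying (12) conditionally gives $\|G\|_{(k)}\le Ck/\sqrt L$.

Finally, $A_\pm=(A\pm A')/\sqrt2$ are independent copies of $A$, and

$$A^TA-A'^TA'=A_+^TA_-+A_-^TA_+.$$

Jensen's inequality gives $\|A^TA-EA^TA\|_{(k)}\le2\|G\|_{(k)}\le Ck/\sqrt L$. Markov's inequality completes the proof. ∎

### B.2 Proof of Lemma 1

Under the model, $g$ is standard normal and independent of $\tau$, and $\gamma_i\sim\mathrm{Gamma}(a_i,1)$. Apply Lemma 4 conditionally on $\tau$, with $k=c\sqrt L$. Chernoff's bound gives

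$$\Pr(|\gamma_i-a_i|>0.1a_i+L/2)\le2e^{-L/20}.$$

Outside these exceptional events, (4) and the last inequality in (5) hold.

Since $K_i\preceq I$ has rank at most $q_i$, the variable $g^TK_ig$ is stochastically at most $\chi^2_{q_i}$. Each remaining inequality in (5) therefore fails with probability at most $e^{-cL}$. The total failure probability is at most $Cne^{-c\sqrt L}$. Since $L=C_0\ell^2$ and $n/\epsilon\ge4$, this is at most $L^{-2}(\epsilon/n)^7$ for large $C_0$. ∎

### B.3 Proof of Lemma 2

Let $\mathcal T$ be the increasing triangular (Knothe–Rosenblatt) map from $\nu$ to $\pi_B$, and put $\tau=\mathcal T(\sigma)$. Both Lebesgue densities are smooth and positive on the closed box. Hence $\mathcal T$ is smooth, $\partial_i\mathcal T_i>0$, and $\mathcal T_i(\sigma)=\sigma_i$ on the two faces perpendicular to coordinate $i$.

The change of variables formula gives

$$\log h(\sigma)=U(\sigma)-U(\tau)+\sum_i\log\partial_i\mathcal T_i\le U(\sigma)-U(\tau)+\sum_i(\partial_i\mathcal T_i-1).$$

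Integrate with respect to $\nu$. Integration by parts produces no boundary terms, and gives

$$E\sum_i(\partial_i\mathcal T_i-1)=E\langle\sigma-\tau,\ \nabla\log h(\sigma)-\nabla U(\sigma)\rangle.$$

Rearranging proves the lemma. ∎

## References

ABRAHAMSEN, T. and HOBERT, J. P. (2017). Convergence analysis of block Gibbs samplers for Bayesian linear mixed models with $p>N$. *Bernoulli*, **23** 459–478.

ASCOLANI, F., LAVENANT, H. and ZANELLA, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

ASCOLANI, F. and ZANELLA, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics*, **52** 869–894.

BRAKERSKI, Z., STEPHENS-DAVIDOWITZ, N. and VAIKUNTANATHAN, V. (2021). On the hardness of average-case $k$-SUM. In *APPROX/RANDOM 2021*.

CORDERO-ERAUSQUIN, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, **161** 257–269.

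DE LA CRUZ, R. and HUMENIY, N. (2026). Geometric ergodicity of Gibbs samplers for linear mixed models with several heavy-tailed random-effect components and unknown tail parameters. arXiv:2611.28413.

GUPTE, A., VAFA, N. and VAIKUNTANATHAN, V. (2024). Sparse linear regression and lattice problems. In *Theory of Cryptography Conference 2024*.

HAAGERUP, U. and PISIER, G. (1993). Bounded linear operators between $C^*$-algebras. *Duke Mathematical Journal*, **71** 889–925.

JIN, Z. and HOBERT, J. P. (2022). Dimension free convergence rates for Gibbs samplers for Bayesian linear mixed models. *Stochastic Processes and their Applications*, **148** 25–67.

LIU, J. S. (1994). Fraction of missing information and convergence rate of data augmentation. In *Computing Science and Statistics: Proceedings of the 26th Symposium on the Interface*.

PAPASPILIOPOULOS, O., ROBERTS, G. O. and ZANELLA, G. (2020). Scalable inference for crossed random effects models. *Biometrika*, **107** 25–40.

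QIN, Q. and HOBERT, J. P. (2022). Wasserstein-based methods for convergence complexity analysis of MCMC with applications. *Annals of Applied Probability*, **32** 124–166.

ROMÁN, J. C. and HOBERT, J. P. (2015). Geometric ergodicity of Gibbs samplers for Bayesian general linear mixed models with proper priors. *Linear Algebra and its Applications*, **473** 54–77.

SAHU, S. K. and ROBERTS, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statistics and Computing*, **9** 55–64.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12** 389–434.

WAGNER, D. (2002). A generalized birthday problem. In *CRYPTO 2002*, 288–304.

YANG, J. and ROSENTHAL, J. S. (2023). Complexity results for MCMC derived from quantitative bounds. *Annals of Applied Probability*, **33** 1459–1500.

ZDEBOROVÁ, L. and KRZAKALA, F. (2016). Statistical physics of inference: Thresholds and algorithms. *Advances in Physics*, **65** 453–552.
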